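\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{A Taxation Principle for Players with Nested\\ Ex-Ante and Conditional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni and Tang showed that, for a player with one ex-ante constraint in a compact and continuous environment, the incentive compatible (IC) mechanisms are the auto-bidding mechanisms. We extend this characterization to a player whose types are grouped into $h$ nested levels of accounts, with $m_i$ constraints in expectation on each account of level $i$. There may be uncountably many accounts, and we assume only Borel measurability and integrability. A mechanism is IC if and only if truth-telling is feasible and agrees with an auto-bidder that has one multiplier per binding constraint and account, and that breaks ties in at most $\prod_i(m_i+1)$ rounds. This number is the exact worst case for all $m_1,\dots,m_h$. For countably many constraints that need not be nested, with each type subject to finitely many, auto-bidding (with no bound on the number of rounds) characterizes IC for all payoffs if and only if the overlap graph of the constraints has no infinite path.
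\end{abstract}

\section{Introduction}

An advertiser's contract with a platform seldom consists of a single clause. She may set a total budget and a target return on investment (ROI), a separate budget for each campaign, and a delivery goal for each day of each campaign. Every clause restricts an average over some group of auctions, and the groups are nested. A misreport that uses up room in one clause can be offset by a second misreport, which may in turn affect another clause. Incentive compatibility is therefore a condition on whole reporting plans, and one would like to reduce it to a condition on single auctions.

Ni and Tang \cite{NT} found such a reduction for one ex-ante constraint, assuming compact type and outcome spaces, continuous payoffs and a continuous mechanism. Their taxation principle has two cases. Either the truthful report maximizes utility plus a constant multiple of the contribution to the constraint, or it maximizes that contribution and breaks ties by utility. The theorem does not cover a budget together with an ROI target, constraints on individual campaigns, or discontinuous rules such as a posted price.

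This paper proves a taxation principle without these restrictions. We allow $h$ nested levels of accounts, arbitrarily many accounts per level, and $m_i$ constraints per account at level $i$. The data need only be Borel and integrable. In Section~\ref{sec:tax} we show that incentive compatibility is equivalent to feasibility together with a single auto-bidding formula, whose multipliers are polynomials in an infinitely large quantity $\omega$. Their degree is less than
\[
N=(m_1+1)(m_2+1)\cdots(m_h+1),
\]
whatever the number of accounts. The two cases of Ni and Tang are the degrees $0$ and $1$. In Section~\ref{sec:lower} we show that $N$ cannot be lowered for any $m_1,\dots,m_h$, even in a second-price auction. Section~\ref{sec:overlap} turns to constraints that are not nested. For countable systems in which each type is subject to finitely many constraints, we determine exactly which patterns of overlap admit an auto-bidding characterization.

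\section{Related works}

The closest result is Theorem~1 of \cite{NT}, which corresponds to our Theorem~\ref{thm:main} with one level, one account and one constraint. Aggarwal, Badanidiyuru and Mehta \cite{ABM} derive optimal bids under several constraints by linear programming duality, for finitely many queries. Balseiro et al.\ \cite{BKMM} study incentive compatibility under a budget, and Deng et al.\ \cite{DGJLM} study the use of per-channel budgets and targets to meet global ones. Truthfulness has also been characterized for private budgets and targets with public values \cite{Xing}, and for private values and ex-post ROI targets \cite{Zhuang}. Berzack, Oshman and Talgam-Cohen \cite{BOT} design optimal single-parameter auctions under constraints such as no-overbidding and ex-post individual rationality. We know of no earlier characterization for nested constraints in general environments.

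Replacing one linear objective by a finite sequence of them is a classical idea. It appears as lexicographic separation \cite{MS} and as facial reduction \cite{BW,Lewis}. Che, Kim, Kojima and Ryan \cite{CKKR} use sequential and hyperreal weights to characterize Pareto optima. For $n$ scalar constraints these methods lead to $n+1$ rounds, and the special case of Theorem~\ref{thm:main} with a single account should be regarded as an application of them. That count grows with the number of accounts and is infinite when there are infinitely many. What we add is the independence from the number of accounts, the exact product bound, and the criterion of Section~\ref{sec:overlap}.

Multipliers adapted to a filtration are studied in stochastic programming \cite{RW,PP,EVZ}, where integrable multipliers are obtained under strict feasibility and recourse-type conditions. We assume neither, and our multipliers are only claimed to be measurable. Our proof follows the one-dimensional step of the Hahn--Banach theorem, carried out with essential suprema as in \cite{FKV}, but in an ordered space that is enlarged at each step. The sources of our examples are given where they are used.

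\section{Model}

We follow \cite{NT} in fixing one player and describing the mechanism by her interim rules. Her type $v\in V$ has distribution $\rho$. A report $w\in V$ yields the outcome $x(w)\in Q$ and the payment $p(w)\in\R$. Type $v$ may send any report $w$ with $(v,w)\in\Gamma$, where $\Gamma\subseteq V\times V$ contains the diagonal. The usual case is $\Gamma=V\times V$; a smaller $\Gamma$ accommodates coordinates that the platform observes, such as the date. The \emph{menu} of type $v$ is
\[
M(v)\coloneqq\{(x(w),p(w)):(v,w)\in\Gamma\}.
\]
For $j=0,\dots,m$, functions $f_j:Q\times V\to\R$ and $c_j:V\to[0,\infty)$ define
\[
g_j(w,v)\coloneqq f_j(x(w),v)-c_j(v)\,p(w).
\]
Here $g_0$ is the utility, and $g_j$ for $j\ge1$ is the contribution to constraint $j$. Thresholds are absorbed into $f_j$.

\begin{assume}\label{as:borel}
$V$ and $Q$ are standard Borel spaces, $\Gamma,x,p,f_j,c_j$ are Borel, and each function $v\mapsto g_j(v,v)$ is $\rho$-integrable.
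\end{assume}

A \emph{strategy} is a Borel probability kernel $s(\mathrm{d}w\mid v)$ that uses only allowed reports and makes every $g_j$ integrable under the joint law of $(w,v)$. Write $g_j^s(v)=\int g_j(w,v)\,s(\mathrm{d}w\mid v)$. Constraint $j$ comes with a $\sigma$-algebra $\F_j$ of Borel subsets of $V$, and $s$ is \emph{feasible} if
\begin{equation}\label{eq:feas}
\E[g_j^s\mid\F_j]\ge0\quad\text{almost surely (a.s.)},\qquad j=1,\dots,m.
\end{equation}
It is \emph{strictly feasible} if all these inequalities are a.s.\ strict. When $\F_j$ is generated by a label attached to each type, we call the set of types with a given label an \emph{account}. Then \eqref{eq:feas} is one inequality per account, and an $\F_j$-measurable function takes one value per account.

\begin{define}
The pair $(x,p)$ is \emph{incentive compatible} (IC) if truth-telling is feasible and $\E[g_0^s]\le\E[g_0(v,v)]$ for every feasible strategy $s$.
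\end{define}

\begin{assume}\label{as:nest}
There are $\sigma$-algebras $\G_1\subseteq\dots\subseteq\G_h$, called levels, such that the first $m_1$ constraints have $\F_j=\G_1$, the next $m_2$ have $\F_j=\G_2$, and so on. Here $m_i\ge1$ and $m=m_1+\dots+m_h$.
\end{assume}

Among the players that fit this model are the following.
\begin{itemize}
\item A player with $m$ ex-ante constraints: $h=1$ and $\G_1$ is trivial. The model of \cite{NT} has $m=1$.
\item A player with a total budget, a total ROI target and a budget for every campaign: $\G_1$ is trivial, $\G_2$ is generated by the campaign, and $(m_1,m_2)=(2,1)$.
\item A player who also has interim constraints: $\G_h$ is the Borel $\sigma$-algebra, so that every type is an account.
\item A player whose budget and target are coordinates of her private type, reported along with her value in each auction: $\G_1$ is generated by these coordinates.
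\end{itemize}

The \emph{slack} of constraint $j$ is $\sigma_j\coloneqq\E[g_j(v,v)\mid\F_j]$. The \emph{gain} of a strategy $s$ is the vector of integrable functions $D=(D_j)_j$ given by $D_j(v)=g_j^s(v)-g_j(v,v)$. Thus \eqref{eq:feas} reads $\E[D_j\mid\F_j]\ge-\sigma_j$. Let $\D$ be the set of all gains.

Call a set of functions \emph{$\G$-convex} if, together with $D$ and $D'$, it contains $\lambda D+(1-\lambda)D'$ for every $\G$-measurable $\lambda:V\to[0,1]$. The set $\D$ contains $0$. Since strategies can be mixed type by type, it is $\G$-convex for every $\sigma$-algebra $\G$ of Borel sets.

\section{A taxation principle for nested constraints}\label{sec:tax}

Let $H$ be the real vector space of finite sums $z=\sum_e z_e\omega^e$ with real exponents $e\ge0$. An exponent $e$ \emph{occurs} in $z$ if $z_e\ne0$. We order $H$ by declaring $z>0$ when the largest exponent that occurs has a positive coefficient. Equivalently, $z$ is positive for all large real $\omega$. This is a total order, and $H$ contains the real numbers and the polynomials $\R[\omega]$. A map into $H$ is measurable if its coefficients are.

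\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:borel} and~\ref{as:nest}, let $N=\prod_{i=1}^h(m_i+1)$ and $r_0=1$. The pair $(x,p)$ is IC if and only if truth-telling is feasible and there are $\F_j$-measurable multipliers $r_j:V\to\R[\omega]$, $j=1,\dots,m$, of degree less than $N$, such that:
\begin{enumerate}
\item For every $j\ge1$, we have $r_j\ge0$ and $r_j\sigma_j=0$ a.s.
\item For almost every $v$,
\begin{equation}\label{eq:bid}
(x(v),p(v))\in\argmax_{(q,t)\in M(v)}\ \sum_{j\ge0}r_j(v)\,\bigl[f_j(q,v)-c_j(v)\,t\bigr].
\end{equation}
\end{enumerate}
If $(x,p)$ is IC, the multipliers can be chosen so that, at each $v$, at most $m+1$ exponents occur in $r_0(v),\dots,r_m(v)$ altogether. If in addition some strategy is strictly feasible, they can be chosen real.
\end{theorem}

The coefficient of each power of $\omega$ in \eqref{eq:bid} is an ordinary linear combination of utility and constraint terms. The auto-bidder maximizes the coefficient of $\omega^{N-1}$, breaks ties by that of $\omega^{N-2}$, and so on, for at most $N$ rounds in all. For the second player in our list, six rounds suffice for any number of campaigns.

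To recover the theorem of Ni and Tang, take one ex-ante constraint, so that $N=2$ and $r_1=a\omega+b$. If $a=0$, the truthful report maximizes $g_0+bg_1$ with $b\ge0$, and the constraint binds if $b>0$. If $a>0$, the constraint binds, and the truthful report maximizes $g_1$ and breaks ties by $g_0$. These are the two conditions of \cite[Lemma~3]{NT}, which their Theorem~1 restates in terms of a price for each outcome. Such prices are also visible in \eqref{eq:bid}: wherever $\sum_jr_j(v)c_j(v)>0$, the payment $p(v)$ must be the lowest price of $x(v)$ on the menu.

In a single-item auction the multipliers lead to an ordinary bid. Suppose that $Q=[0,1]$, $c_0=1$ and $f_j(q,v)=a_j(v)q-C_j(v)$, and put
\[
b(v)=\lim_{\omega\to\infty}\frac{\sum_jr_j(v)a_j(v)}{\sum_jr_j(v)c_j(v)}\in[-\infty,\infty].
\]
Divide each comparison in \eqref{eq:bid} by the denominator and pass to the limit. This shows that, wherever $b(v)$ is finite, almost every type receives a best menu entry for a quasi-linear bidder with value $b(v)$.

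The proof of Theorem~\ref{thm:main} rests on four lemmas. For a nonempty finite set $S\subset[0,\infty)$, let $H_S$ be the space of elements of $H$ in which only exponents from $S$ occur. The first lemma says that conditional expectation respects the order, even when the multipliers are not integrable.

\begin{lemma}\label{lem:order}
On a probability space with a sub-$\sigma$-algebra $\G$, let $r_0,\dots,r_n$ be $\G$-measurable and $H_S$-valued, and let $X_0,\dots,X_n$ be real and integrable. Put $W=\sum_lr_lX_l$ and $\overline W=\sum_lr_l\E[X_l\mid\G]$. If $W\ge0$ a.s., then $\overline W\ge0$ a.s., and $W=0$ a.s.\ on $\{\overline W=0\}$.
\end{lemma}
\begin{proof}
Divide all $r_l$ by one plus the sum of the absolute values of all their coefficients. This changes no signs, so we may assume that the coefficients are bounded. Then $\overline W_e=\E[W_e\mid\G]$ for $e\in S$.

List $S$ as $e_1>\dots>e_k$. Let $B_t=\{\overline W_{e_1}=\dots=\overline W_{e_t}=0\}\in\G$, with $B_0$ the whole space. We claim that $W_{e_1}=\dots=W_{e_t}=0$ a.s.\ on $B_t$. If this holds for $t-1$, then $W\ge0$ gives $W_{e_t}\ge0$ a.s.\ on $B_{t-1}$, and hence $\overline W_{e_t}\ge0$ a.s.\ on $B_{t-1}$. Since $\E[\one_{B_t}W_{e_t}]=0$, the claim holds for $t$. We have shown that the first nonzero coefficient of $\overline W$, if any, is a.s.\ positive. The claim for $t=k$ is the last assertion.
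\end{proof}

The second lemma passes between strategies and single reports. We use two standard facts \cite[Theorems 18.1 and 21.10]{Kechris}. The projection of a Borel set $L\subseteq V\times V$ to the first coordinate is universally measurable. On this projection there is a universally measurable map $\xi$ with $(v,\xi(v))\in L$.

\begin{lemma}\label{lem:select}
Under Assumption~\ref{as:borel}, let $r_0,\dots,r_m$ be Borel and $H_S$-valued, and let $T\subseteq V$ be Borel. Then \eqref{eq:bid} holds for almost every $v\in T$ if and only if, for each $D\in\D$, we have $\sum_jr_jD_j\le0$ a.s.\ on $T$.
\end{lemma}
\begin{proof}
Put $\Delta_j(w,v)=g_j(w,v)-g_j(v,v)$. Condition \eqref{eq:bid} says that $\sum_jr_j(v)\Delta_j(w,v)\le0$ for every allowed $w$. If it holds, integrate against $s(\mathrm{d}w\mid v)$, using Lemma~\ref{lem:order} with the trivial $\sigma$-algebra.

Conversely, let $L_n$ be the Borel set of $(v,w)\in\Gamma$ with $v\in T$, $\sum_jr_j(v)\Delta_j(w,v)>0$ and $\max_j|\Delta_j(w,v)|\le n$. The types in $T$ that violate \eqref{eq:bid} form the union of the projections of the $L_n$. Suppose that one projection is not null. Its selector $\xi$ agrees with a Borel map on a Borel subset $B$ of positive measure. Reporting $\xi(v)$ on $B$ and the truth elsewhere is a strategy, and its gain satisfies $\sum_jr_jD_j>0$ on $B$.
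\end{proof}

A subset of $H_S$ need not have a least upper bound. The third lemma provides a substitute, at the cost of one new exponent just above each old one. For $e\in S$, let $e^+$ be the midpoint between $e$ and the next larger element of $S\cup\mathbb{Z}$. Put $S^+=S\cup\{e^+:e\in S\}$.

We use the existence of essential suprema \cite[Appendix A.5]{FS}: every nonempty family of $\G$-measurable $[-\infty,\infty]$-valued functions has a countable subfamily whose pointwise supremum dominates each member of the family a.s.

\begin{lemma}\label{lem:sup}
Let $\A$ be a nonempty family of $\G$-measurable maps $V\to H_S$. There is a $\G$-measurable $r:V\to H_{S^+}$ with the following properties.
\begin{enumerate}
\item[(i)] Each $z\in\A$ satisfies $z\le r$ a.s.
\item[(ii)] If $B\in\G$, $b:B\to H_S$, and each $z\in\A$ satisfies $z\le b$ a.s.\ on $B$, then $r\le b$ a.s.\ on $B$.
\item[(iii)] If $S(v)\subseteq S$ are sets such that each $z\in\A$ satisfies $z(v)\in H_{S(v)}$ a.s., then a.s.\ at most one exponent outside $S(v)$ occurs in $r(v)$.
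\end{enumerate}
\end{lemma}
\begin{proof}
Define functions $a_e$ for $e\in S$ in decreasing order of $e$. For $z\in\A$, let $z^{[e]}$ equal $z_e$ on the event that $z_{e'}=a_{e'}$ for all $e'>e$ in $S$, and $-\infty$ elsewhere. Let $a_e$ be the essential supremum of $\{z^{[e]}:z\in\A\}$. Let $\A_0\subseteq\A$ be a countable family that realizes all of these finitely many suprema.

At a point $v$, call $e\in S$ \emph{regular} if $a_{e'}(v)$ is finite for all $e'\ge e$ in $S$. Let $\bar e$ be the largest exponent in $S$ that is not regular, if there is one. Set
\[
r(v)=\sum_{e\text{ regular}}a_e(v)\,\omega^e+\operatorname{sign}(a_{\bar e}(v))\,\omega^{\bar e^+},
\]
omitting the last term if all exponents are regular. This map is $\G$-measurable.

Fix $z\in\A$ and put $A(v)=\{z'(v):z'\in\A_0\cup\{z\}\}$. For almost every $v$ we have, with $\sup\emptyset=-\infty$,
\begin{equation}\label{eq:sup}
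a_e(v)=\sup\{y_e:\ y\in A(v),\ y_{e'}=a_{e'}(v)\text{ for all }e'>e\text{ in }S\}\qquad(e\in S).
\end{equation}
Fix such a $v$ and drop it from the notation. Note that $\bar e^+$ lies above $\bar e$ and below every regular exponent. So for $y\in H_S$ there are three cases.
\begin{itemize}
\item[(a)] $y_e\ne a_e$ for some regular $e$. Then $r-y$ has the sign of $a_e-y_e$ at the largest such $e$.
\item[(b)] $y_e=a_e$ for all regular $e$, and $\bar e$ exists. Then $r-y$ has the sign of $a_{\bar e}$.
\item[(c)] All exponents are regular and $y=r$.
\end{itemize}
If $y\in A$, then \eqref{eq:sup} gives $y_e<a_e$ in case (a) and $a_{\bar e}=+\infty$ in case (b). This proves (i).

Now let $y$ be an upper bound of $A$. If $y_e<a_e$ in case (a), or $a_{\bar e}=+\infty$ in case (b), then \eqref{eq:sup} would give an element of $A$ larger than $y$. Hence $r\le y$. Since $\A_0$ is countable, $b(v)$ is an upper bound of $A(v)$ for almost every $v\in B$, and (ii) follows.

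Finally, if $a_e$ is finite and nonzero, then $e$ occurs in some element of $A$. The only other exponent that can occur in $r$ is $\bar e^+$. This proves (iii).
\end{proof}

The fourth lemma exchanges one conditional constraint for a multiplier.

\begin{lemma}\label{lem:extend}
Let $K$ be a $\G$-convex set of $\G$-measurable pairs $(Z,Y):V\to H_S\times\R$ that contains $(0,0)$, and let $\sigma\ge0$ be real and $\G$-measurable. Suppose that $Z\le0$ a.s.\ whenever $(Z,Y)\in K$ and $Y\ge-\sigma$ a.s. Then there is a $\G$-measurable $r:V\to H_{S^+}$ with $r\ge0$ and $r\sigma=0$ a.s., such that
\[
Z+rY\le0\quad\text{a.s.}\qquad\text{for each }(Z,Y)\in K.
\]
If each $Z$ satisfies $Z(v)\in H_{S(v)}$ a.s., then a.s.\ at most one exponent outside $S(v)$ occurs in $r(v)$. If $S=\{0\}$ and some pair in $K$ has $Y>-\sigma$ a.s., then $r$ is a.s.\ real.
\end{lemma}
\begin{proof}
Multiplying a pair by the indicator of $\{Y\ge-\sigma\}$ keeps it in $K$. Hence every $(Z,Y)\in K$ satisfies
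\begin{equation}\label{eq:local}
Z\le0\quad\text{a.s.\ on }\{Y\ge-\sigma\}.
\end{equation}
Apply \eqref{eq:local} to the pair multiplied by $\sigma/(\sigma+|Y|)$ on $\{\sigma>0\}$ and by $0$ elsewhere. This gives $Z\le0$ a.s.\ on $\{\sigma>0\}$.

Let $\A$ consist of the maps that equal $Z/|Y|$ on $\{\sigma=0,\,Y<0\}$ and $0$ elsewhere, for $(Z,Y)\in K$. Take $r$ from Lemma~\ref{lem:sup}. Since $0\in\A$, we have $r\ge0$. Property (ii) with $b=0$ gives $r=0$ a.s.\ on $\{\sigma>0\}$.

Fix $(Z,Y)\in K$. The inequality $Z+rY\le0$ holds a.s.\ on $\{\sigma>0\}$ and on $\{Y=0\}$ by the first paragraph, and on $\{\sigma=0,\,Y<0\}$ by property (i). It remains to treat $B=\{\sigma=0,\,Y>0\}$. There $b=-Z/Y$ is nonnegative by \eqref{eq:local}. Take any $(Z',Y')\in K$. On $B\cap\{Y'<0\}$, mix $(Z,Y)$ and $(Z',Y')$ with weights proportional to $|Y'|$ and $Y$. The second component of the mixture is $0$ there, so \eqref{eq:local} gives $|Y'|Z+YZ'\le0$, that is, $Z'/|Y'|\le b$. Thus $b$ bounds each member of $\A$ a.s.\ on $B$. By property (ii), $r\le b$ a.s.\ on $B$, as required.

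The statement on exponents is property (iii). In the last statement, the given pair has $B=\{\sigma=0\}$ up to a null set. So $r$ lies a.s.\ between $0$ and a real number, which forces it to be real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\F_0$ be the trivial $\sigma$-algebra and $\F_{m+1}$ the Borel $\sigma$-algebra, so that $\F_0\subseteq\dots\subseteq\F_{m+1}$. For a gain $D$ and $0\le j\le m$, consider the two inequalities
\[
(A_j)\quad\sum_{l=0}^jr_l\,\E[D_l\mid\F_j]\le0\ \text{ a.s.},\qquad\qquad
(B_j)\quad\sum_{l=0}^jr_l\,\E[D_l\mid\F_{j+1}]\le0\ \text{ a.s.}
\]

\textbf{Sufficiency}: Let $D$ be the gain of a feasible strategy. Lemma~\ref{lem:select} gives $(B_m)$. Since $r_0,\dots,r_j$ are $\F_j$-measurable, Lemma~\ref{lem:order} shows that $(B_j)$ implies $(A_j)$. For $j\ge1$, feasibility and condition~1 give $r_j\E[D_j\mid\F_j]\ge-r_j\sigma_j=0$, so $(A_j)$ implies $(B_{j-1})$. We arrive at $(A_0)$, which says that $\E[D_0]\le0$.

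\textbf{Necessity}: Let $(x,p)$ be IC, so that $\sigma_j\ge0$ for all $j$. Put
\[
\D_j=\{D\in\D:\ \E[D_l\mid\F_l]\ge-\sigma_l\text{ a.s.\ for all }l>j\}.
\]
This set contains $0$. It is $\F_{j+1}$-convex because the $\sigma$-algebras are nested. We construct the multipliers in order, maintaining their measurability, condition~1, and the statement that $(A_j)$ holds for all $D\in\D_j$. For $j=0$ this statement is incentive compatibility. At every stage, the multipliers take values in $H_S$ for some finite $S$.

\emph{Step 1: if $(A_j)$ holds on $\D_j$, then so does $(B_j)$.} Take $D\in\D_j$. Let $W$ be the left side of $(B_j)$, and let $B=\{W>0\}\in\F_{j+1}$. Then $\one_BD\in\D_j$. Apply Lemma~\ref{lem:order} to $\one_BW\ge0$, with $\G=\F_j$ and $X_l=\E[\one_BD_l\mid\F_{j+1}]$. It shows that $\sum_{l\le j}r_l\E[\one_BD_l\mid\F_j]\ge0$. By $(A_j)$ for $\one_BD$, this sum is zero. The lemma then gives $\one_BW=0$ a.s., so $B$ is null.

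\emph{Step 2: the next multiplier.} For $j<m$, let $K$ be the set of pairs
\[
Z=\sum_{l=0}^jr_l\,\E[D_l\mid\F_{j+1}],\qquad Y=\E[D_{j+1}\mid\F_{j+1}],\qquad D\in\D_{j+1}.
\]
It is $\F_{j+1}$-convex and contains $(0,0)$. If $Y\ge-\sigma_{j+1}$ a.s., then $D\in\D_j$, and $Z\le0$ a.s.\ by Step~1. Lemma~\ref{lem:extend} therefore yields an $\F_{j+1}$-measurable $r_{j+1}$ that satisfies condition~1 and makes $(A_{j+1})$ hold on $\D_{j+1}$.

Each $Z(v)$ is a real linear combination of $r_0(v),\dots,r_j(v)$. Hence, a.s., $r_{j+1}(v)$ adds at most one exponent to those that occur in them. We set $r_{j+1}=0$ on the $\F_{j+1}$-measurable null set where this fails.

\emph{Step 3: renumbering the exponents after each level.} Suppose that the multipliers of the levels before $i$ are polynomials of degree less than $n$, where $n=1$ for $i=1$. Start from $S=\{0,\dots,n-1\}$ and perform Steps~1 and~2 for the $m_i$ constraints of level $i$, ending with constraint $j$. All exponents now lie in a finite subset of $[0,n)$. At each $v$, at most $m_i$ non-integer exponents occur in $r_0(v),\dots,r_j(v)$.

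Define a map $\psi_v$ on these exponents and on the integers $k=0,\dots,n-1$ as follows. It sends $k$ to $k(m_i+1)$. It sends the $a$-th smallest exponent in $(k,k+1)$ that occurs at $v$ to $k(m_i+1)+a$. Since $a\le m_i$, the map $\psi_v$ is strictly increasing. It fixes $0$, and its values are integers less than $n(m_i+1)$.

Replace $\omega^e$ by $\omega^{\psi_v(e)}$ in $r_0(v),\dots,r_j(v)$. This preserves the sign of every real linear combination of these elements, and hence condition~1 and $(A_j)$. It also preserves measurability. Indeed, the multipliers of earlier levels have only integer exponents, on which $\psi_v$ does not depend on $v$. For the multipliers of level $i$, the map $\psi_v$ is one of finitely many, and which one is determined $\G_i$-measurably. The multipliers are now polynomials of degree less than $n(m_i+1)$.

After level $h$ the degrees are less than $N$, and at most $m+1$ exponents occur at each $v$. Step~1 with $j=m$ gives $\sum_lr_lD_l\le0$ a.s.\ for each $D\in\D_m=\D$. Condition~2 follows from Lemma~\ref{lem:select}.

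Finally, the gain of a strictly feasible strategy lies in every $\D_{j+1}$ and has $Y>-\sigma_{j+1}$ a.s. If such a strategy exists, the last statement of Lemma~\ref{lem:extend} lets us keep $S=\{0\}$ throughout and omit Step~3.
\end{proof}

\section{The number of rounds}\label{sec:lower}

Although at most $m+1$ rounds matter to any one type, different accounts may need their rounds at different places in the common order. The next theorem shows that this can force all $N$ rounds.

\begin{theorem}\label{thm:lower}
For every $h\ge1$ and all $m_1,\dots,m_h\ge1$, there is an IC instance satisfying Assumptions~\ref{as:borel} and~\ref{as:nest} in which every family of $\F_j$-measurable polynomial multipliers satisfying conditions 1 and 2 reaches degree at least $N-1$. The instance has compact $V$ and $Q$, continuous data, $\Gamma=V\times V$ and finitely many accounts. Its mechanism is a second-price auction against a uniformly distributed bid.
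\end{theorem}

In particular, the two-case characterization of \cite{NT} does not carry over to two ex-ante constraints, which can require three rounds. One constraint on each of $h$ levels can require $2^h$ rounds. The proof places a chain of quadratic constraints, of the kind used by Sturm \cite{Sturm} in semidefinite programming, inside a tree of accounts.

\begin{proof}
Let $v=(k,y)$ be uniform on $V=\{0,\dots,N-1\}\times[0,1]$. We call $k$ the segment and $y$ the value. Let $Q=[0,1]$, $x(k,y)=y$ and $p(k,y)=y^2/2$. These are the interim rules of a second-price auction against a uniform bid on $[0,1]$. For an outcome $q$ and a payment $t$, the utility is $\one[k=0]\,yq$. For $n=1,\dots,N-1$, \emph{clause} $n$ requires that
\[
\one[k=n-1]\,\bigl(yq-t-\tfrac16\bigr)+\one[k=n]\,\bigl(yq-\tfrac13\bigr)
\]
have nonnegative expectation. The second term is omitted for $n=N-1$. Truth-telling satisfies every clause with equality.

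We first fit the clauses into the levels. Write each segment $k$ in mixed radix, with digits $d_i(k)\in\{0,\dots,m_i\}$ and $d_1$ the most significant. Let $\G_i$ be generated by $d_1,\dots,d_{i-1}$. If the last nonzero digit of $n$ is in position $i$, then $n-1$ and $n$ share their first $i-1$ digits, so both segments lie in the same account of level $i$. Assign clause $n$ to the $d_i(n)$-th constraint of this account. This is a bijection between clauses and triples consisting of a level, an account of that level and one of its constraints. Let $g_j$ be the sum of the clauses assigned to constraint $j$ over all accounts of its level. Then \eqref{eq:feas} holds exactly when all clauses hold.

Reporting the value $y+\delta$ changes $yq$ by $y\delta$ and changes $yq-t$ by $-\delta^2/2$. For a feasible strategy, clause $N-1$ thus forces $\delta=0$ a.s.\ on segment $N-2$. If $\delta=0$ a.s.\ on segment $n\ge1$, then clause $n$ forces the same on segment $n-1$. Hence $\delta=0$ a.s.\ on segment $0$, the utility is unchanged, and the mechanism is IC.

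Now take multipliers satisfying conditions 1 and 2. Let $R_n$ be the multiplier of clause $n$, that is, the value of the corresponding $r_j$ on the corresponding account, and put $R_0=1$. On a segment $k\le N-2$, condition~2 gives, for almost every $y\in(0,1)$,
\[
R_k\,y\delta-R_{k+1}\,\delta^2/2\le0\qquad\text{for all }\delta\in(0,1-y].
\]
If $R_k>0$, then $R_{k+1}$ exceeds every real multiple of $R_k$. So $R_{k+1}>0$ and $\deg R_{k+1}>\deg R_k$. By induction, $\deg R_{N-1}\ge N-1$.
\end{proof}

\section{Overlapping constraints}\label{sec:overlap}

Budgets per campaign and budgets per day across campaigns are not nested. We now drop Assumption~\ref{as:nest} and ask which patterns of overlap still allow an auto-bidding characterization.

Fix a standard Borel probability space $(V,\rho)$ and a countable family of Borel sets $(V_j)_{j\in J}$, where $J=\{1,2,\dots\}$ or a finite initial segment of it. We call $V_j$ the \emph{scope} of constraint $j$.

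\begin{assume}\label{as:finite}
Every type belongs to finitely many scopes.
\end{assume}

An \emph{instance with these scopes} consists of data satisfying Assumption~\ref{as:borel}, with $g_j(w,v)=0$ whenever $j\in J$ and $v\notin V_j$. Its constraints are $\E[g_j^s]\ge0$ for $j\in J$. A \emph{certificate} is a family of constants $r_j\in H$ that satisfies conditions 1 and 2 of Theorem~\ref{thm:main}, with $r_0=1$. The sum in \eqref{eq:bid} is finite at each type. We place no bound on the total number of exponents in a certificate.

The \emph{overlap graph} $G$ has vertex set $J$, and distinct $j,l$ are adjacent if $\rho(V_j\cap V_l)>0$. An \emph{infinite path} is an infinite sequence of distinct vertices in which consecutive vertices are adjacent.

\begin{theorem}\label{thm:path}
Under Assumption~\ref{as:finite}, the following hold.
\begin{enumerate}
\item If $G$ has no infinite path, then an instance with these scopes is IC if and only if truth-telling is feasible and a certificate exists.
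\item If $G$ has an infinite path, then there are an instance with these scopes and a distribution $\rho'$ with the same null sets as $\rho$ such that the instance is IC under $\rho'$ but not under $\rho$. Under both distributions, all slacks are zero and $r_j\equiv1$ is a certificate.
\end{enumerate}
\end{theorem}

The second part excludes more than our particular certificates. When $G$ has an infinite path, no condition that depends on the distribution only through its null sets and the slacks can characterize incentive compatibility. The first part is proved by a depth-first search in $G$. The second adapts the chain of transfers familiar from overlapping generations economies \cite{Shell}.

\begin{proof}
Partition $V$ into countably many Borel \emph{cells} according to the finite set $\{j:v\in V_j\}$. Only finitely many $g_j$ are nonzero on a cell, so Lemmas~\ref{lem:order} and~\ref{lem:select} apply to each cell.

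\textbf{Part 1, necessity}: Let the instance be IC. Let $K$ be the set of vectors $z=(\E[D_j])_{j\in\{0\}\cup J}$, where $D$ ranges over the gains that vanish outside finitely many cells. The set $K$ is convex and contains $0$, and each of its vectors has finite support. Put
\[
K_n=\{z\in K:z_j\ge-\sigma_j\text{ for all }j>n\}.
\]
Incentive compatibility gives $z_0\le0$ on $K_0$. Suppose that $\sum_{j\le n}r_jz_j\le0$ on $K_n$. Apply Lemma~\ref{lem:extend}, with the trivial $\sigma$-algebra, to the pairs $(\sum_{j\le n}r_jz_j,\,z_{n+1})$ for $z\in K_{n+1}$. We obtain $r_{n+1}\ge0$ with $r_{n+1}\sigma_{n+1}=0$ and $\sum_{j\le n+1}r_jz_j\le0$ on $K_{n+1}$.

This defines all the multipliers. Every $z\in K$ lies in $K_n$ as soon as $z_j=0$ for all $j>n$, so $\sum_jr_jz_j\le0$ on $K$. Given a gain $D$ and a cell, let $B$ be the part of the cell where $\sum_jr_jD_j>0$. The vector of $\one_BD$ lies in $K$, so $B$ is null by Lemma~\ref{lem:order}. Lemma~\ref{lem:select} now gives condition~2.

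\textbf{Part 1, sufficiency}: Suppose that a certificate exists and that the gain $D$ of some feasible strategy has $\E[D_0]>0$. We construct an infinite path. By Lemma~\ref{lem:select}, $\sum_jr_jD_j\le0$ a.s. For $C\subseteq J$, finite $P\subseteq J$ and Borel $T\subseteq V$, put
\[
V_C=\bigcup_{j\in C}V_j,\qquad\Lambda(P,T)=\sum_{j\in\{0\}\cup P}r_j\,\E[\one_TD_j].
\]

We claim that if $\Lambda(P,T)>0$, then $\Lambda(P,T\cap V_C)>0$ for some component $C$ of $G-P$. The sets $V_C$ of distinct components are disjoint up to null sets. On the set $T'=T\setminus V_{J\setminus P}$, all $D_j$ with $j\in J\setminus P$ vanish, so $\Lambda(P,T')\le0$ by Lemma~\ref{lem:order}. Moreover,
\[
\Lambda(P,T)=\Lambda(P,T')+\sum_C\Lambda(P,T\cap V_C).
\]
All terms lie in one space $H_S$, and the series converges absolutely in each coefficient. Such a sum of nonpositive terms is nonpositive, as one sees at the largest exponent that occurs in any term. The claim follows.

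We now build paths $P_n=(j_1,\dots,j_n)$ and components $C_n$ of $G-P_n$ such that $\Lambda(P_n,V_{C_n})>0$ and, for $n\ge1$, $C_n$ contains a neighbor of $j_n$. The claim with $P=\emptyset$ and $T=V$ provides $C_0$. Given $P_n$ and $C_n$, let $j_{n+1}\in C_n$ be a neighbor of $j_n$, or any vertex of $C_0$ if $n=0$. The function $D_{j_{n+1}}$ vanishes outside $V_{C_n}$. Feasibility and condition~1 give $r_{j_{n+1}}\E[D_{j_{n+1}}]\ge0$. Hence $\Lambda(P_{n+1},V_{C_n})>0$.

By the claim, some component $C_{n+1}$ of $G-P_{n+1}$ has $\Lambda(P_{n+1},V_{C_n}\cap V_{C_{n+1}})>0$. This intersection has positive measure, so $C_{n+1}\subseteq C_n$ and the intersection equals $V_{C_{n+1}}$. Also, $C_{n+1}$ is a component of the connected graph $C_n$ with $j_{n+1}$ removed, so it contains a neighbor of $j_{n+1}$. The construction therefore continues forever, and $j_1,j_2,\dots$ is an infinite path.

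\textbf{Part 2}: Let $j_1,j_2,\dots$ be an infinite path. Put $B_0=V_{j_1}$ and $B_n=V_{j_n}\cap V_{j_{n+1}}$ for $n\ge1$, and let $\phi_n=\one_{B_n}/\rho(B_n)$. Take $Q=V$, $x(w)=w$, $p=0$, $\Gamma=V\times V$, and
\[
g_0(w,v)=\one[w\ne v]\,\phi_0(v),\qquad g_{j_n}(w,v)=\one[w\ne v]\,\bigl(\phi_n(v)-\phi_{n-1}(v)\bigr).
\]
All other $g_j$ are zero. These functions respect the scopes, and all slacks vanish under any distribution. At each $v$ only finitely many $\phi_n$ are nonzero, so $\sum_{j\ge0}g_j=0$ and $r_j\equiv1$ is a certificate.

By Assumption~\ref{as:finite}, $V$ has more than one point, so there is a strategy that always lies. Under $\rho$ it is feasible and has utility $1$, whereas the truth has utility $0$. So the instance is not IC under $\rho$.

Let $\rho'$ have density proportional to $1/(1+\sum_n\phi_n)$ with respect to $\rho$. Then $\sum_n\E_{\rho'}[\phi_n]<\infty$. If a strategy that is feasible under $\rho'$ lies with probability $\alpha(v)$, then
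\[
\E_{\rho'}[\alpha\phi_0]\le\E_{\rho'}[\alpha\phi_1]\le\dots\le\E_{\rho'}[\alpha\phi_n]\le\E_{\rho'}[\phi_n]\longrightarrow0.
\]
Its utility is therefore $0$, and the instance is IC under $\rho'$.
\end{proof}

The proof of necessity above did not use the absence of infinite paths. For countable systems satisfying Assumption~\ref{as:finite}, it is thus only sufficiency that can fail. With uncountably many accounts that are not nested, the multipliers of Theorem~\ref{thm:main} may not exist at all. The following example uses an ergodic transformation in the manner of counterexamples in optimal transport \cite{AP}.

\begin{proposition}\label{prop:cross}
There is an IC instance satisfying Assumption~\ref{as:borel}, with bounded payoffs and two constraints of the form \eqref{eq:feas} whose $\sigma$-algebras are not nested, in which no $\F_j$-measurable polynomial multipliers, of bounded or unbounded degree, satisfy conditions 1 and 2.
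\end{proposition}
\begin{proof}
Let $\Omega=\{-1,1\}^{\mathbb{Z}}$ carry the uniform product measure, and let $\tau$ be the shift, $(\tau y)_n=y_{n+1}$. A measurable real function $\phi$ on $\Omega$ with $\phi\circ\tau\le\phi$ a.s.\ is a.s.\ constant. Indeed, $\arctan\phi$ and $\arctan(\phi\circ\tau)$ have the same mean, so $\phi$ is a.s.\ invariant, and $\tau$ is ergodic.

Let $v=(y,k)$ be uniform on $V=\Omega\times\{1,2\}$. Let $\F_1$ be generated by the label $y$. Let $\F_2$ be generated by the label that equals $y$ if $k=1$ and $\tau y$ if $k=2$. Take $Q=V$, $x(w)=w$, $p=0$, $\Gamma=V\times V$, and
\[
g_0=\one[w\ne v]\,\one[k=1]\,y_0,\qquad g_1=-g_2=\one[w\ne v]\,\bigl(\one[k=1]-\one[k=2]\bigr).
\]
If a feasible strategy lies with probability $\alpha(y,k)$, the two constraints give $\alpha(y,1)\ge\alpha(y,2)\ge\alpha(\tau y,1)$ a.s. So $\alpha(\cdot,1)$ is a.s.\ constant and the utility is $0$. The instance is IC.

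Suppose that multipliers exist, and write them as functions of their labels. Condition~2 at the types $(y,1)$ and $(y,2)$ gives $y_0+r_1(y)-r_2(y)\le0$ and $r_2(\tau y)-r_1(y)\le0$ a.s. Adding these, we get
\[
y_0+r_2(\tau y)\le r_2(y)\quad\text{a.s.}
\]
Assign degree $0$ to the zero polynomial. Since $r_2\ge0$, it follows that $\deg r_2(\tau y)\le\deg r_2(y)$, so the degree is a.s.\ constant. In the same way, from the top down, the coefficients of the positive powers of $\omega$ in $r_2$ are a.s.\ constant. The constant term $a$ of $r_2$ therefore satisfies $y_0\le a(y)-a(\tau y)$ a.s., and hence
\[
y_0+\dots+y_{n-1}\le a(y)-a(\tau^ny)\quad\text{a.s.}
\]
Choose $L$ with $\Pr[|a|>L]<1/8$. The right side exceeds $2L$ with probability less than $1/4$. By the central limit theorem, the left side exceeds $2L$ with probability tending to $1/2$. This is a contradiction.
\end{proof}

\end{document}
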